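\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Rank-Drop Steps with Optimal Rank Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rank-drop steps were introduced by Cheung and Li to keep the Frank-Wolfe (FW) iterates of a nuclear norm constrained problem at low rank. Their convergence theorem gives error $8\delta^2L/(4+k)$ after $k$ FW steps, but no rank bound better than $k$. We give a rank-drop method with error $5\delta^2L/(4+k)$ and optimal rank. For every operator $H$ that bounds the curvature of the objective, the rank of the iterates is within a universal constant factor of the least rank at which solutions of this accuracy are guaranteed to exist. We also determine that rank, up to a constant factor, for every $H$. For matrix completion with at most $h$ observations per row and column, it is $O((h^2k)^{1/3})$. No strong convexity, quadratic growth or strict complementarity is assumed. A corrective variant needs fewer FW steps when the eigenvalues of $H$ decay.
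\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm is a standard method for the problem
\begin{equation}\label{prob}
\min_{X\in\mathbb{R}^{m\times n}} f(X)\quad s.t.\quad \norm{X}_{NN}\le\delta,
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient. A step needs only one singular vector pair of the gradient. However, each step may raise the rank of the iterate, and with it the cost of storing the iterate and evaluating $f$.

Cheung and Li \cite{cheung} proposed Rank-Drop Frank-Wolfe (RDFW), which interleaves FW steps with steps that lower the rank. Their Theorem 4.1 bounds the error by $8\delta^2L/(4+N_{fw})$, where $N_{fw}$ counts FW steps. The reduction in rank is observed in experiments but is not part of the theorem. Later methods have stronger guarantees under growth or complementarity conditions. Without such conditions, the global rank bounds we know of are $O(\delta^2L/\epsilon)$ at accuracy $\epsilon$, and the Barvinok--Pataki bound for objectives that depend on few measurements.

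The bound $O(\delta^2L/\epsilon)$ is tight when $f$ curves equally in all directions \cite{jaggi}, but objectives that are built from data usually do not. Let $H$ be a positive semidefinite operator on $\mathbb{R}^{m\times n}$. Let $\mathcal{C}(H)$ be the class of continuously differentiable convex functions on the feasible set that satisfy
\begin{equation}\label{curv}
f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac12\ip{Y-X}{H(Y-X)}
\end{equation}
for all feasible $X,Y$. The assumption of \cite{cheung} is the case $H=LI$. For least-squares matrix completion, $H$ is the projection onto the observed entries. Our benchmark is
\[
R_H(\epsilon)\coloneqq\min\left\{\rho\ge1:\ \begin{array}{l}\text{every $f\in\mathcal{C}(H)$ has a feasible $X$ with}\\ \rank(X)\le\rho\text{ and }f(X)-f^*\le\epsilon\end{array}\right\}.
\]
No method, whatever its running time, can guarantee accuracy $\epsilon$ on $\mathcal{C}(H)$ with a smaller rank. We prove the following.
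\begin{itemize}
\item A rank-drop FW method has error at most $\epsilon_k=5\delta^2L/(4+k)$ after $k$ FW steps, and its iterates have rank below $320R_H(\epsilon_k)$. This holds for every $H$ and is our main result (Theorem \ref{thm:main}).
\item Up to a constant factor, $R_H(\epsilon)$ is determined by the curvature of $H$ along the faces of the nuclear norm ball (Theorem \ref{thm:char}). This gives tight ranks for matrix completion and matrix regression (Theorem \ref{thm:explicit}).
\item With $O(b)$ additional atoms in memory, $L$ can be replaced in the step count by the mean of the $b$ largest eigenvalues of $H$ (Theorem \ref{thm:corr}).
\end{itemize}

\subsection{Notation}
We write $\sigma_i(X)$ for singular values, and $\norm{\cdot}_{NN}$, $\norm{\cdot}_{sp}$ and $\norm{\cdot}$ for the nuclear, spectral and Frobenius (Euclidean) norms. The trace inner product is $\ip{\cdot}{\cdot}$. The feasible set of \eqref{prob} is $\B$ and the optimal value is $f^*$. The eigenvalues of $H$ are $\lambda_1\ge\lambda_2\ge\dots$, continued by zeros, and $\Lambda_b\coloneqq(\lambda_1+\dots+\lambda_b)/b$. Throughout, $f\in\mathcal{C}(H)$ and $L>0$ is a Lipschitz constant of $\nabla f$ on $\B$. Any positive $L\ge\lambda_1$ will do. Subproblems are assumed to be solved exactly.

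\section{The Frank-Wolfe Algorithm and Rank-Drop Step}
An FW step at $X$ computes a rank-one atom $S\in\argmin_{S\in\B}\ip{S}{\nabla f(X)}$ and moves to $(1-\tau)X+\tau S$. We count each solution of this linear subproblem as one FW step. The usual $O(1/k)$ rate yields solutions of rank $O(\delta^2L/\epsilon)$ \cite{hazan,jaggi}.

After an FW step, RDFW takes a thin SVD $X=U\Sigma V^\top$ and tries the point $X+\tau(X-\delta Ust^\top V^\top)$. The vectors $s,t$ come from eigenvalue problems in $\Sigma$ and $U^\top\nabla f(X)V$, and $\tau$ is chosen so that the rank falls by one. The point is kept if $f$ does not increase.

\subsection{In-Face Steps and Later Work}
The in-face method of \cite{freund} moves within the smallest face containing the iterate. Its rank bound subtracts the number of successful in-face steps, which is known only after the run. Barvinok \cite{barvinok} and Pataki \cite{pataki} move within a face along directions that leave all measurements unchanged. Their argument gives a minimizer of rank $O(\sqrt p)$ when $H$ has rank $p$.

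Linear convergence has been proved under strong convexity with a low-rank minimizer \cite{allenzhu}, and over the spectrahedron under quadratic growth and strict complementarity \cite{ding,garber25}. Garber \cite{garber26} replaces strict complementarity by the assumption that all minimizers have the same rank. Without these assumptions his guarantee is $O(1/k)$. Near a minimizer, the rank of projected gradient iterates is controlled by the singular values of the optimal gradient \cite{garber19}. These results depend on the structure of the solution, whereas ours hold for every objective with a given curvature bound.

\section{Rank-Drop Steps}
A face of rank $r$ has dimension about $r^2/2$, so it may contain directions along which $f$ is nearly linear. We add to $f$ a small penalty that is concave along such directions. The sum then does not increase when we move to a suitable endpoint.

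\subsection{The Rank-Drop Framework}
For $U,V$ with $r\ge2$ orthonormal columns, let
\[
\T=\T(U,V)\coloneqq\{U\Delta V^\top:\Delta=\Delta^\top,\ \tr\Delta=0\}.
\]
This is the space of directions of the face $\{UMV^\top:M\succeq0,\ \tr M=\delta\}$. Its dimension is $d_r=r(r+1)/2-1\ge r^2/2$. Let $H_\T$ be the compression of $H$ to $\T$, and define the \emph{facial curvature}
\[
\kappa_r\coloneqq\max_{U,V}\lambda_{\min}(H_{\T(U,V)}),
\]
with $\kappa_r=0$ for $r>\min\{m,n\}$. Deleting a column of $U$ and $V$ shrinks $\T$, so $\kappa_r$ is nonincreasing in $r$.

Fix an integer $r\ge2$, called the \emph{cap}, and a tolerance $\nu\ge0$. A singular value is \emph{small} if it lies in $(0,\delta/r)$. At most $r$ singular values of a feasible matrix are $\delta/r$ or larger. Hence a feasible matrix with fewer than $r$ small singular values has rank below $2r$.

Suppose instead that $X\in\B$ has at least $r$ small singular values. Collect $r$ of them, with their singular vectors, in $\Sigma,U,V$. Given a nonzero $D=U\Delta V^\top\in\T(U,V)$, choose its sign so that $\ip{\nabla f(X)-\nu X}{D}\le0$. The \emph{trial point} is
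\begin{equation}\label{trial}
X^+\coloneqq X+t^*D,\qquad t^*\coloneqq\max\{t:0\preceq\Sigma+t\Delta\preceq(\delta/r)I\}.
\end{equation}
It is \emph{accepted} if
\begin{equation}\label{accept}
f(X^+)-f(X)\le\frac\nu2\left(\norm{X^+}^2-\norm{X}^2\right).
\end{equation}
An accepted step may increase $f$. To account for this, define
\[
\Phi_r(X)\coloneqq\frac1\delta\sum_i\int_0^{\sigma_i(X)}\max\Big\{0,1-\frac{rt}{\delta}\Big\}\,dt,
\qquad
P_r(X)\coloneqq\frac{\norm{X}^2}{\delta^2}+\frac{\Phi_r(X)}2 .
\]

\begin{lemma}\label{lem:step}
The point $X^+$ has the same nuclear norm as $X$, no larger rank, and fewer small singular values. Moreover,
\begin{equation}\label{phi}
\Phi_r(X^+)-\Phi_r(X)=-\frac{r}{2\delta^2}\left(\norm{X^+}^2-\norm{X}^2\right).
\end{equation}
If $X^+$ is rejected, then
\begin{equation}\label{reject}
f(X^+)-f(X)-\ip{\nabla f(X)}{X^+-X}>\frac\nu2\norm{X^+-X}^2 .
\end{equation}
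\end{lemma}

All proofs are in the appendix. The next lemma bounds the effect of an FW step on the penalty.

\begin{lemma}\label{lem:pen}
On $\B$ we have $0\le\Phi_r\le1$ and $0\le P_{2r}\le P_r\le3/2$. For $X,S\in\B$ and $\tau\in[0,1]$,
\[
P_r((1-\tau)X+\tau S)\le(1-\tau)P_r(X)+2\tau-\tau(1-\tau)\frac{\norm{S-X}^2}{\delta^2}.
\]
\end{lemma}

\subsection{The Rank-Drop Problem with Known Curvature}
When $H$ is available, the \emph{eigenvector rule} tries a single direction: an eigenvector of $H_\T$ for its smallest eigenvalue. By \eqref{curv} and \eqref{reject}, this trial can be rejected only if $\nu<\kappa_r$. The following theorem shows that $\kappa_r$ also governs which ranks are possible at all.

\begin{theorem}\label{thm:char}
Let $H\succeq0$ and $\epsilon>0$, and let $r\ge2$ and $\rho\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $\epsilon\ge\delta^2\kappa_r/r$, then $R_H(\epsilon)<2r$.
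\item[(b)] If $\epsilon<\delta^2\kappa_{2\rho}/(4\rho)$, then $R_H(\epsilon)>\rho$. This is witnessed by a quadratic with Hessian $H$.
\end{enumerate}
Consequently, $r_\epsilon\coloneqq\min\{r\ge2:\delta^2\kappa_r\le r\epsilon\}$ satisfies $r_\epsilon/4\le R_H(\epsilon)<2r_\epsilon$.
\end{theorem}

\subsection{The Rank-Drop Problem with Unknown Curvature}
The \emph{secant rule} uses only values and gradients of $f$. It makes up to $d_r$ trials from the same point $X$. After the $j$th rejection it records $y_j=\nabla f(X^+)-\nabla f(X)$. Each trial direction is any nonzero element of $\T$ orthogonal to all the $y_j$ recorded so far.

Let $\bar\kappa_r$ be the maximum of $(\det H_{\T(U,V)})^{1/d_q}$ over all $q\ge r$ and all $U,V$ with $q$ orthonormal columns, and let $\bar\kappa_r=0$ if there are none. Then $\bar\kappa_r$ is nonincreasing and $\kappa_r\le\bar\kappa_r$.

\begin{lemma}\label{lem:secant}
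If $\nu>0$ and all $d_r$ trials of the secant rule are rejected, then $\nu<2\bar\kappa_r$.
\end{lemma}

\subsubsection{Comparison with Earlier Steps}
For $\nu=0$ and a direction in the kernel of $H$, our step is essentially that of \cite{barvinok,pataki}. Freezing a quantity once it reaches either end of an interval is the idea of iterated rounding \cite{beck}, applied to eigenvalues in \cite{tanti}. The function $\Phi_r$ is the minimax concave penalty \cite{zhang} applied to singular values. A different use of regularization to lower the rank, under restricted strong convexity, appears in \cite{axiotis}.

A new step is needed, because RDFW itself does not admit the rank bounds of this paper.

\begin{lemma}\label{lem:rdfw}
Let $m=n$, $f(X)=\frac12\sum_i(X_{ii}-\delta/n)^2$ and $\epsilon=\delta^2/(5n)$. Start RDFW at $0$, taking singular vectors and eigenvectors of diagonal matrices to be signed coordinate vectors. Then every $\epsilon$-optimal iterate has rank above $\delta^2/(10\epsilon)$.
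\end{lemma}

This is a completion problem with one observation per row and column. By Theorem \ref{thm:explicit}, our iterates have rank $O((\delta^2/\epsilon)^{1/3})$ on it, however ties are broken.

\subsection{Step Selection Criteria}
Algorithm \ref{alg:drop} takes rank-drop steps while they are accepted and doubles the cap when they are not. For its value of $\nu$, the test \eqref{accept} says exactly that $f+cP_r$ does not increase.

\begin{algorithm}[h]
\caption{Reduce the Rank (\texttt{reduce})}\label{alg:drop}
\begin{algorithmic}
\STATE Input: $X\in\B$, weight $c>0$, cap $r\ge8$.
\WHILE{$X$ has at least $r$ singular values in $(0,\delta/r)$}
\STATE $\nu\gets c(r-4)/(2\delta^2)$
\STATE Form trial points \eqref{trial} by the eigenvector rule or the secant rule.
\STATE If one is accepted, set $X\gets X^+$. Otherwise set $r\gets2r$.
\ENDWHILE
\RETURN $(X,r)$
\end{algorithmic}
\end{algorithm}

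\begin{lemma}\label{lem:reduce}
Algorithm \ref{alg:drop} terminates, and its output $(X',r')$ satisfies $X'\in\B$ and
\[
f(X')+cP_{r'}(X')\le f(X)+cP_r(X).
\]
Suppose it is called repeatedly, starting with cap $8$ and passing the cap from each call to the next. Suppose every call has $c\ge\epsilon/\gamma$, where $\epsilon>0$ and $\gamma\ge1$. Then:
\begin{enumerate}
\item[(a)] with the eigenvector rule, every output has rank below $64\gamma R_H(\epsilon)$;
\item[(b)] with either rule, every output has rank below $4q$, for any integer $q\ge8$ with $8\gamma\delta^2\bar\kappa_q\le q\epsilon$.
\end{enumerate}
\end{lemma}

\section{Convergence Analysis}
Algorithm \ref{alg:main} follows each FW step by a call to \texttt{reduce}. The iterate $X_k$ uses $k$ FW steps, including the initial one.

\begin{algorithm}[h]
\caption{Penalized Rank-Drop Frank-Wolfe}\label{alg:main}
\begin{algorithmic}
\STATE $X_1\gets\argmin_{S\in\B}\ip{S}{\nabla f(0)}$, \ $r_1\gets8$
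\FOR{$k=1,2,\dots$}
\STATE $S_k\gets\argmin_{S\in\B}\ip{S}{\nabla f(X_k)}$
\STATE $\tau_k\gets2/(k+5)$, \ $c_{k+1}\gets\delta^2L/(k+3)$
\STATE $(X_{k+1},r_{k+1})\gets\texttt{reduce}((1-\tau_k)X_k+\tau_kS_k,\ c_{k+1},\ r_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $H\succeq0$ and $f\in\mathcal{C}(H)$. With either rule, the iterates of Algorithm \ref{alg:main} are feasible and satisfy
\[
f(X_k)-f^*\le\epsilon_k\coloneqq\frac{5\delta^2L}{4+k}\qquad\text{for all }k\ge1 .
\]
With the eigenvector rule,
\[
\max_{i\le k}\rank(X_i)<320\,R_H(\epsilon_k).
\]
With either rule, $\max_{i\le k}\rank(X_i)<4q$ for every integer $q\ge8$ with $40\delta^2\bar\kappa_q\le q\epsilon_k$.
\end{theorem}

\subsection{Corrective Steps}
In terms of $L$ alone, the order $1/k$ cannot be improved \cite{jaggi}. When the eigenvalues of $H$ decay, FW steps can be saved by reweighting a block of atoms before calling \texttt{reduce}.

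Fix $X\in\B$, $\tau\in(0,1]$ and $\beta>0$, and let $g(S)\coloneqq f((1-\tau)X+\tau S)$. A block maintains atoms $S_0=X,S_1,\dots$ and scaled gradient differences $w_1,\dots,w_K$. Let $p(S)\coloneqq(1,\ip{w_1}{S},\dots,\ip{w_K}{S})^\top$. For convex weights $\alpha_i$ and vectors $u_i\in\mathbb{R}^{K+1}$ with $\norm{u_i}\le1$, define
\[
\bar S\coloneqq\sum_i\alpha_iS_i,\qquad A\coloneqq\sum_i\alpha_i\,p(S_i)u_i^\top,\qquad\Psi\coloneqq g(\bar S)-\beta\log|\det A| .
\]
The determinant rewards weights that leave room to cancel the effect of a new atom. It is modeled on the method of inscribed ellipsoids \cite{tke} and on Lewis's change of density \cite{lewis}. Volume arguments also give spectral rates for the orthogonal greedy algorithm \cite{lisiegel}, whose weights are unconstrained.

\begin{algorithm}[h]
\caption{Corrective Block (\texttt{block})}\label{alg:block}
\begin{algorithmic}
\STATE Input: $X,\tau,\beta$ and an integer $b\ge1$. Set $S_0\gets X$ and $K\gets0$.
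\FOR{$40b$ passes}
\STATE Minimize $\Psi$ over $(\alpha,u)$, and let $S\gets\argmin_{S\in\B}\ip{S}{\nabla g(\bar S)}$.
\STATE If $\ip{\nabla g(\bar S)}{\bar S-S}\le\beta(K+1)$, return $\bar S$.
\STATE $z\gets A^{-1}p(S)$, \ $D\gets S-\sum_i\alpha_i\ip{u_i}{z}S_i$, \ $t\gets1/(4\norm{z})$
\STATE Define $y(t)=\nabla g(\bar S+tD)-\nabla g(\bar S)$ and $\chi(t)=\ip{y(t)}{tD}$.
\IF{$\chi(t)>\beta/20$}
\STATE Decrease $t$ to a positive value with $\chi(t)=\beta/20$.
\STATE $w_{K+1}\gets40y(t)/\beta$, \ $K\gets K+1$
\ENDIF
\STATE Append $S$ to the atoms.
\ENDFOR
\STATE Minimize $\Psi$. Return $\bar S$ if $g(\bar S)\le f(X)-\beta b$, and report failure otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Algorithm \ref{alg:block} evaluates $g$ only at convex combinations of its atoms. If it returns $\bar S$, then
\[
g(\bar S)-f^*\le\max\{f(X)-f^*-\beta b,\ (1-\tau)(f(X)-f^*)+40\beta b\}.
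\]
If it fails, then $\beta<32\tau^2\delta^2\Lambda_b/b^2$.
\end{lemma}

The \emph{corrective method} starts from the same point $X=X_1$, with $r=8$, $\tau=1$ and the error bound $\xi=2\max_{S\in\B}\ip{\nabla f(X)}{X-S}$. While $\xi>\epsilon$, it runs \texttt{block} with $\beta=\tau\xi/(80b)$. On failure it halves $\tau$. Otherwise it sets
\[
\xi\gets(1-\tau/160)\xi,\qquad(X,r)\gets\texttt{reduce}((1-\tau)X+\tau\bar S,\ \xi/320,\ r).
\]
With the secant rule, this method needs neither $H$ nor $L$.

\begin{theorem}\label{thm:corr}
For every $b\ge1$ and $\epsilon>0$, the corrective method stops at a feasible $X$ with $f(X)-f^*\le\epsilon$ after
\[
O\left(\frac{\delta^2\Lambda_b}{\epsilon}+b\log\Big(2+\frac{\delta^2L}{\epsilon}\Big)\right)
\]
FW steps. Its iterates obey the rank bounds of Lemma \ref{lem:reduce} with $\gamma=640$, and at most $40b$ further atoms are stored at any time.
\end{theorem}

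\section{Complexity Per Iteration}
With cap $r$, an iteration of Algorithm \ref{alg:main} takes one FW step and $O(r)$ rank-drop steps. Under the eigenvector rule, each rank-drop step solves an eigenvalue problem of order $d_r$. For matrix completion with observed set $\Omega$, one product with $H_\T$ costs $O((m+n)r^2+|\Omega|r)$. Under the secant rule, a step uses $O(r^2)$ evaluations of $f$ and of $U^\top\nabla f\,V$. Apart from the problem data and the FW subproblem, the storage is $O((m+n)r)$ plus a polynomial in $r$.

Minimizing $\Psi$ is a convex problem in $O(b^2)$ variables. Indeed, substitute $v_i=\alpha_iu_i$, and note that a common orthogonal transformation of the $v_i$ makes $A$ positive definite without changing $\Psi$. Each $w_j$ can be stored as the weights of the two points that define it. These small problems require further evaluations of $f$ and its gradient, which are not counted as FW steps.

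\section{Results for Matrix Completion and Regression}
We evaluate the bounds for two models. In matrix regression, $f(X)=\frac1N\sum_{i=1}^N\ell_i(\ip{A_i}{X})$, where each $\ell_i$ is convex with a $1$-Lipschitz derivative and $\norm{A_i}^2\le\Gamma$. One can take $H=\frac1N\sum_iA_i\ip{A_i}{\cdot}$, so $\tr H\le\Gamma$ for any sample size.

In matrix completion, $f(X)=\frac12\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2$ and $L=1$. Suppose $\Omega$ has at most $h_1$ entries per row, $h_2$ per column and $p$ in total. By transposing and enlarging the bounds if necessary, we assume $4\le h_1\le h_2$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Problem class & Rank at accuracy $\epsilon$, with $Q=\delta^2/\epsilon$\\
\hline
$\lambda_j\le\Gamma j^{-a}$ for all $j$, where $a\ge0$ & $(\Gamma Q)^{1/(1+2a)}$\\
$\tr H\le\Gamma$ & $(\Gamma Q)^{1/3}$\\
Matrix completion & $\min\{Q,\ (h_1Q)^{1/2},\ (h_1h_2Q)^{1/3},\ p^{1/2}\}$\\
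\hline
\end{tabular}
\caption{Tight worst-case ranks. The case $a=0$ is the classical bound.}\label{tab}
\end{table}

\begin{theorem}\label{thm:explicit}
Let $\rho^*$ be an entry of Table \ref{tab}. On the corresponding class, and with either rule, the iterates in Theorem \ref{thm:main} (with $\epsilon=\epsilon_k$) and in Theorem \ref{thm:corr} have rank $O(1+\rho^*)$. Conversely, if $\rho^*$ exceeds a constant and $m,n$ are large enough, the class contains a problem whose feasible $\epsilon$-optimal points all have rank at least a constant multiple of $\rho^*$. The constants depend at most on $a$.
\end{theorem}

For example, let $\tr H\le\Gamma$ and $\Gamma Q\ge1$, and take $b=\lceil(\Gamma Q)^{1/3}\rceil$. Since $\Lambda_b\le\Gamma/b$, the corrective method takes $O((\Gamma Q)^{2/3})$ FW steps and stores $O((\Gamma Q)^{1/3})$ rank-one factors. The theorem of \cite{cheung} gives $O(\Gamma Q)$ for both quantities on this class.

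\section{Discussion}
The rank in Theorem \ref{thm:main} is optimal for the class $\mathcal{C}(H)$, and a particular objective may have good solutions of lower rank. Our lower bounds use objectives with a large linear term, so a bound on the gradient might permit smaller ranks. Optimality for every $H$ is proved for the eigenvector rule. For the secant rule it is proved only for the classes in Table \ref{tab}. We do not know whether the step count in Theorem \ref{thm:corr} is optimal for its storage. Our steps cost more than those of RDFW, the constants are not optimized, and we report no experiments.

\section{Conclusions}
Facial curvature determines, up to a constant factor, the worst-case rank needed to solve \eqref{prob} to a given accuracy. Rank-drop steps along directions of low curvature attain this rank throughout an FW run, with an error bound smaller than that of RDFW.

\appendix
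\section{Omitted Proofs}
We first record two standard facts. The first is a form of co-coercivity.

\begin{lemma}\label{lem:aux}
(i) If $X,Y\in\B$ and $y=\nabla f(Y)-\nabla f(X)$, then $\ip{y}{Z}^2\le\ip{y}{Y-X}\ip{Z}{HZ}$ for all $Z$.

(ii) Let $M\succeq0$ act on a Euclidean space and have eigenvalues $\mu_1\ge\mu_2\ge\dots$. If $\ip{w_j}{Z}^2\le\ip{Z}{MZ}$ for all $Z$ and all $j\le K$, then the Gram determinant of $w_1,\dots,w_K$ is at most $\mu_1\cdots\mu_K$.
\end{lemma}
\begin{proof}
(i) By \eqref{curv}, both $f$ and $\frac12\ip{\cdot}{H\cdot}-f$ are convex on $\B$. Thus a mollification of $f$ has its Hessian between $0$ and $H$ on a slightly smaller ball. For the mollified function, $y=\bar H(Y-X)$, where $\bar H$ is the mean Hessian on the segment. The Cauchy--Schwarz inequality for $\bar H$ gives the claim. Let the mollifier shrink, and extend to the boundary by continuity of $\nabla f$.

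(ii) The hypothesis gives $w_j=M^{1/2}z_j$ with $\norm{z_j}\le1$. We may assume the $z_j$ are independent. Write $[z_1\cdots z_K]=OT$, where $O$ has orthonormal columns and $T$ is square. The Gram determinant is $\det(O^\top MO)\det(T^\top T)$. The first factor is at most $\mu_1\cdots\mu_K$ by interlacing. The second is at most $1$ by Hadamard's inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
Since $0\prec\Sigma\prec(\delta/r)I$ and $\Delta\ne0$, we have $0<t^*<\infty$. The step replaces the diagonal entries of $\Sigma$, as singular values, by the eigenvalues of $\Sigma+t^*\Delta\succeq0$. The other singular values do not change. The new values lie in $[0,\delta/r]$ and have the same sum as the old ones. By maximality of $t^*$, one of them is an endpoint of this interval. This proves the first claim.

For $\sigma\in[0,\delta/r]$, the integral in $\Phi_r$ equals $\sigma-r\sigma^2/(2\delta)$, which gives \eqref{phi}. If \eqref{accept} fails, then
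\[
f(X^+)-f(X)>\nu\ip{X}{X^+-X}+\frac\nu2\norm{X^+-X}^2,
\]
and \eqref{reject} follows from the choice of the sign of $D$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pen}}
\begin{proof}
The integrand in $\Phi_r$ lies in $[0,1]$ and is nonincreasing in $r$. Together with $\norm{X}\le\norm{X}_{NN}\le\delta$, this gives the first claims.

Let $Y=(1-\tau)X+\tau S$. Mirsky's inequality \cite{mirsky} states that $\sum_i|\sigma_i(Y)-\sigma_i(Y')|\le\norm{Y-Y'}_{NN}$. Taking $Y'=(1-\tau)X$,
\[
\Phi_r(Y)\le\Phi_r((1-\tau)X)+\tau\le\Phi_r(X)+\tau\le(1-\tau)\Phi_r(X)+2\tau .
\]
Combine this with $\norm{Y}^2=(1-\tau)\norm{X}^2+\tau\norm{S}^2-\tau(1-\tau)\norm{S-X}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}
\begin{proof}
(a) Start at a minimizer and apply the eigenvector rule with $\nu=\kappa_r$. Every trial is accepted, so by Lemma \ref{lem:step} we reach a feasible $X$ of rank below $2r$. By \eqref{accept} and \eqref{phi}, the function $f+(\nu\delta^2/r)\Phi_r$ never increases. Since $0\le\Phi_r\le1$, we get $f(X)-f^*\le\delta^2\kappa_r/r$.

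(b) We prove a more general claim for later use. Let $U,V$ have $2\rho$ orthonormal columns, and suppose $H_{\T(U,V)}\succeq\mu I$. Let $C$ have $\norm{C}_{sp}=1$, and suppose that its singular vector pairs for the value $1$ are exactly the pairs $(Us,Vs)$ with $\norm{s}=1$. Put $Z=\delta UV^\top/(2\rho)$ and, for $T>0$,
\begin{equation}\label{hard}
f_T(X)\coloneqq\tfrac12\ip{X-Z}{H(X-Z)}+T(\delta-\ip{C}{X}).
\end{equation}
We claim that if $\epsilon<\delta^2\mu/(4\rho)$, then for some $T$ no feasible matrix of rank at most $\rho$ is $\epsilon$-optimal. Part (b) is the case $\mu=\kappa_{2\rho}$ and $C=UV^\top$.

Both terms of \eqref{hard} are nonnegative on $\B$ and vanish at $Z$, so the optimal value is $0$. Suppose the claim fails. Letting $T\to\infty$ and using compactness, we find $X\in\B$ with
\[
\rank(X)\le\rho,\qquad\ip{C}{X}=\delta,\qquad\tfrac12\ip{X-Z}{H(X-Z)}\le\epsilon .
\]
In a thin SVD $X=\sum_i\sigma_iu_iv_i^\top$, the equality forces $\sum_i\sigma_i=\delta$ and $u_i^\top Cv_i=1$ for all $i$. Hence $X=UMV^\top$ with $M\succeq0$, $\tr M=\delta$ and $\rank(M)\le\rho$. Therefore $X-Z\in\T(U,V)$, and
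\[
\norm{X-Z}^2=\norm{M}^2-\frac{\delta^2}{2\rho}\ge\frac{\delta^2}{2\rho}.
\]
This gives $\epsilon\ge\delta^2\mu/(4\rho)$, a contradiction.

Finally, (a) gives $R_H(\epsilon)<2r_\epsilon$. For $\rho=R_H(\epsilon)$, part (b) and monotonicity give
\begin{equation}\label{kappabound}
\delta^2\kappa_q\le4\rho\epsilon\qquad\text{for all }q\ge2\rho .
\end{equation}
Taking $q=4\rho$ shows that $r_\epsilon\le4\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:secant}}
\begin{proof}
Let $D_j=X^+-X\in\T$ be the displacement in trial $j$. By convexity and \eqref{reject}, $\ip{y_j}{D_j}>\frac\nu2\norm{D_j}^2$. Let $w_j$ be the orthogonal projection of $y_j/\sqrt{\ip{y_j}{D_j}}$ onto $\T$. Since $D_j$ is orthogonal to $w_1,\dots,w_{j-1}$, the distance from $w_j$ to their span is at least $\ip{w_j}{D_j}/\norm{D_j}>\sqrt{\nu/2}$. Thus the Gram determinant of $w_1,\dots,w_{d_r}$ exceeds $(\nu/2)^{d_r}$. By Lemma \ref{lem:aux}, applied in $\T$, it is at most $\det H_\T\le\bar\kappa_r^{\,d_r}$.
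\end{proof}

\subsection{Proof of Lemma \ref{lem:rdfw}}
\begin{proof}
The gradient is diagonal, so each FW atom is diagonal. If $X$ is diagonal, so are $\Sigma$ and $U^\top\nabla f(X)V$. The vectors $s,t$ of RDFW are then signed coordinate vectors, with the same index because the step requires $s^\top\Sigma^{-1}t>0$. By induction all iterates are diagonal. A diagonal matrix of rank at most $n/2$ has $f(X)\ge\delta^2/(4n)>\epsilon$, while $f^*=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}
\begin{proof}
Each accepted step lowers the number of small singular values, and the loop stops once $r>\min\{m,n\}$. So the algorithm terminates, with $X'\in\B$ and $\rank(X')<2r'$. By \eqref{phi}, a step changes $cP_r$ by
\[
\frac{c(1-r/4)}{\delta^2}\left(\norm{X^+}^2-\norm{X}^2\right)=-\frac\nu2\left(\norm{X^+}^2-\norm{X}^2\right).
\]
Hence accepted steps do not increase $f+cP_r$. By Lemma \ref{lem:pen}, doubling $r$ does not increase it either.

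For $r\ge8$ we have $\nu\ge cr/(4\delta^2)\ge r\epsilon/(4\gamma\delta^2)$. With the eigenvector rule, a cap $r$ is therefore doubled only if $r\epsilon<4\gamma\delta^2\kappa_r$. Let $\rho=R_H(\epsilon)$. By \eqref{kappabound}, this requires $r<16\gamma\rho$. So the cap stays below $32\gamma\rho$, which proves (a).

With either rule, a cap $r$ is doubled only if $r\epsilon<8\gamma\delta^2\bar\kappa_r$, by Lemma \ref{lem:secant}. Since $\bar\kappa_r$ is nonincreasing, this requires $r<q$. So the cap stays below $2q$, which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $c_k=\delta^2L/(k+2)$ and $E_k=f(X_k)-f^*+c_kP_{r_k}(X_k)$. We show that $E_k\le\epsilon_k$. By smoothness, the choice of $X_1$ and convexity,
\[
f(X_1)\le f(0)+\ip{\nabla f(0)}{X_1}+\delta^2L/2\le f^*+\delta^2L/2 .
\]
Since $P_{r_1}\le3/2$, this gives $E_1\le\delta^2L=\epsilon_1$.

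For $Y=(1-\tau_k)X_k+\tau_kS_k$, the same reasoning gives
\[
f(Y)-f^*\le(1-\tau_k)(f(X_k)-f^*)+\frac{L\tau_k^2}{2}\norm{S_k-X_k}^2 .
\]
Add $c_{k+1}$ times the inequality of Lemma \ref{lem:pen}. The terms in $\norm{S_k-X_k}^2$ cancel, because $c_{k+1}(1-\tau_k)=\delta^2L\tau_k/2$. Using Lemma \ref{lem:reduce}, $c_{k+1}\le c_k$ and induction,
\begin{align*}
E_{k+1}&\le(1-\tau_k)E_k+2\tau_kc_{k+1}\\
&\le\frac{\delta^2L}{k+5}\left(5-\frac5{k+4}+\frac4{k+3}\right)\le\frac{5\delta^2L}{k+5}.
\end{align*}
The last inequality holds for all $k\ge1$.

The point $X_1$ has rank at most one, and the calls that produce $X_2,\dots,X_k$ have $c\ge c_k\ge\epsilon_k/5$. The rank bounds follow from Lemma \ref{lem:reduce} with $\gamma=5$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}
\begin{proof}
The minimum of $\Psi$ exists by compactness and lower semicontinuity, and initially it equals $f(X)$. If the algorithm returns inside the loop, then $K+1\le40b$, and convexity gives
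\[
g(\bar S)\le\min_\B g+40\beta b\le(1-\tau)f(X)+\tau f^*+40\beta b .
\]
A return after the loop satisfies the other bound by definition. To analyze failure, we show that each completed pass lowers $\min\Psi$ by at least $\beta/20$, and then bound the determinant.

\emph{Optimality conditions.} Consider a minimizer, and restrict all sums to indices with $\alpha_i>0$. Let $G=\nabla g(\bar S)$, $z_i=A^{-1}p(S_i)\ne0$ and $s_i=\alpha_i\norm{z_i}$. Replacing $u_i$ by $u'$ multiplies $\det A$ by $1+\alpha_i\ip{u'-u_i}{z_i}$, so $u_i=z_i/\norm{z_i}$. The identity $A^{-1}A=I$ now reads
\begin{equation}\label{iso}
\sum_is_iu_iu_i^\top=I,\qquad\text{so that}\qquad\sum_is_i=K+1 .
\end{equation}
Stationarity in $\alpha$ shows that $\ip{G}{S_i}-\beta\norm{z_i}$ has a common value $\zeta$. Averaging gives $\zeta=\ip{G}{\bar S}-\beta(K+1)$. In a completed pass, therefore, $\ip{G}{S}<\zeta$.

For positive numbers $m_i$, \eqref{iso} implies the Ball--Barthe inequality
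\begin{equation}\label{bb}
\log\det\sum_is_im_iu_iu_i^\top\ge\sum_is_i\log m_i .
\end{equation}
To see this, let $v$ be a unit eigenvector of the matrix on the left. Its eigenvalue is an average of the $m_i$ with weights $s_i\ip{u_i}{v}^2$. Apply concavity of the logarithm and sum over an orthonormal eigenbasis.

\emph{New weights.} For $0\le t\le1/(4\norm{z})$ put $\eta_i=-t\ip{u_i}{z}$. Then $|\eta_i|\le1/4$, and \eqref{iso} gives $\sum_is_i\eta_i^2\le1/16$. Give $S_i$ the weight $\alpha_i(1+\eta_i)$ and give $S$ the weight $t$. We have
\begin{equation}\label{cancel}
\sum_i\alpha_i\eta_i\,p(S_i)+t\,p(S)=-tAz+t\,p(S)=0 .
\end{equation}
The first coordinate of \eqref{cancel} shows that the new weights sum to one. They represent $\bar S+tD$, which is thus a convex combination of atoms. Moreover,
\[
\ip{G}{tD}=t(\ip{G}{S}-\zeta)+\sum_i\alpha_i\eta_i(\ip{G}{S_i}-\zeta)\le\beta\sum_is_i\eta_i .
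\]
Since $\chi$ is continuous and $\chi(0)=0$, the algorithm's choice of $t$ is well defined, and $\chi(t)\le\beta/20$. For this $t$, convexity gives
\begin{equation}\label{gchange}
g(\bar S+tD)-g(\bar S)\le\ip{G}{tD}+\chi(t)\le\beta\sum_is_i\eta_i+\frac{\beta}{20}.
\end{equation}
It suffices to choose new vectors so that the new matrix $A'$ satisfies
\begin{equation}\label{detgain}
\log|\det A'|-\log|\det A|\ge\sum_is_i\eta_i+\frac1{10}.
\end{equation}
We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

\emph{Case 1: no $w$ is added.} Here $t\norm{z}=1/4$. Keep the $u_i$, and give $S$ the vector $u=z/\norm{z}$. Then $A^{-1}A'=M+\frac14uu^\top$, where $M=\sum_is_i(1+\eta_i)u_iu_i^\top\preceq\frac54I$. Hence $\det(A^{-1}A')\ge\frac65\det M$. By \eqref{bb}, the left side of \eqref{detgain} is at least $\sum_is_i\eta_i-\frac1{16}+\log\frac65$, which is enough.

\emph{Case 2: $w_{K+1}$ is added.} Here $\ip{w_{K+1}}{tD}=2$. Give $S_i$ the unit vector $(\sqrt{1+2\eta_i}\,u_i,\ \eta_i)/(1+\eta_i)$, and give $S$ the vector $(0,1)$. By \eqref{cancel}, the last column of $A'$ is $(0,\dots,0,2)^\top$. The leading block of $A'$ is $A\sum_is_i\sqrt{1+2\eta_i}\,u_iu_i^\top$. By \eqref{bb}, the left side of \eqref{detgain} is at least $\sum_is_i\eta_i-\frac18+\log2$, which is again enough.

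By \eqref{gchange} and \eqref{detgain}, after $40b$ passes we have $\min\Psi\le f(X)-2\beta b$. Failure therefore implies $\log|\det A|>b$ at the final minimizer. In particular $K\ge1$, since $|\det A|\le1$ when $K=0$.

\emph{Bounding the determinant.} Write $A=FJ$, where
\[
F(s,Z)=(s,\delta\ip{w_1}{Z},\dots,\delta\ip{w_K}{Z})^\top,\qquad
Jv=\sum_i\alpha_i\ip{u_i}{v}\,(1,S_i/\delta).
\]
The map $J$ has nuclear norm at most $\sqrt2$. By the AM--GM inequality for its $K+1$ singular values, $\det(J^\top J)\le(2/(K+1)^2)^{K+1}\le(2/K^2)^K$.

Since $g\in\mathcal{C}(\tau^2H)$, Lemma \ref{lem:aux}(i) gives $\ip{w_j}{Z}^2\le(80\tau^2/\beta)\ip{Z}{HZ}$. Part (ii) and the AM--GM inequality give $\det(FF^\top)\le(80\tau^2\delta^2\Lambda_K/\beta)^K$. By the Cauchy--Binet formula and the Cauchy--Schwarz inequality,
\[
e^{2b}<(\det A)^2\le\det(FF^\top)\det(J^\top J)\le\left(\frac{160\tau^2\delta^2\Lambda_K}{\beta K^2}\right)^K .
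\]
With $x=b/K$, this says $\beta<160\tau^2\delta^2\Lambda_Kx^2e^{-2x}/b^2$. Finally, $\Lambda_K\le\max\{1,x\}\Lambda_b$, and $\max\{1,x\}\,x^2e^{-2x}\le1/5$ for all $x>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:corr}}
\begin{proof}
We show that $f(X)-f^*+\xi P_r(X)/320\le\xi$ throughout. This holds initially, because $f(X_1)-f^*\le\xi/2$ and $P_r\le3/2$. Suppose it holds before a successful block. Put $\xi_0=\xi-\xi P_r(X)/320\ge3\xi/4$ and $Y=(1-\tau)X+\tau\bar S$. Lemma \ref{lem:block} gives
\[
f(Y)-f^*\le\max\{\xi_0-\tau\xi/80,\ (1-\tau)\xi_0+\tau\xi/2\}=\xi_0-\tau\xi/80 .
\]
Lemma \ref{lem:pen} gives $P_r(Y)\le P_r(X)+2\tau$. Hence
\[
f(Y)-f^*+\xi P_r(Y)/320\le(1-\tau/160)\xi .
\]
Lowering $\xi$ on the left and calling \texttt{reduce} cannot increase the left side. This restores the invariant, so the final point is $\epsilon$-optimal. Every call has $c\ge\epsilon/640$, so Lemma \ref{lem:reduce} applies with $\gamma=640$.

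It remains to count the blocks, each of which takes at most $40b$ FW steps. Since $\ip{\nabla f(0)}{X_1-S}\le0$ for $S\in\B$, the initial value satisfies $\xi\le4\delta^2L$. Thus there are $O(\log(2+\delta^2L/\epsilon))$ successful blocks with $\tau=1$.

By Lemma \ref{lem:block}, a failure requires $\Lambda_b>0$ and $\tau>b\xi/(2560\delta^2\Lambda_b)$. As $\xi$ never increases, we have $\tau>b\xi/(5120\delta^2\Lambda_b)$ whenever $\tau<1$. This bounds the number of failures by $5120\delta^2\Lambda_b/(b\epsilon)$. Each successful block with $\tau<1$ increases $1/\xi$ by at least
\[
\frac{\tau}{160\xi}>\frac{b}{160\cdot5120\,\delta^2\Lambda_b}.
\]
So there are $O(1+\delta^2\Lambda_b/(b\epsilon))$ such blocks. Adding the three counts proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}
\begin{proof}
\emph{Upper bounds.} Let $U,V$ have $r$ orthonormal columns, let $d=d_r\ge r^2/2$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $H_\T$. We bound their geometric mean by quantities that are nonincreasing in $r$, and hence also bound $\bar\kappa_r$. By interlacing, $\mu_j\le\lambda_j$. Since $d!\ge(d/e)^d$, the first class has $\bar\kappa_r\le\Gamma(2e/r^2)^a$. By the AM--GM inequality, the second has $\bar\kappa_r\le2\Gamma/r^2$.

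For completion, let $x_i$ and $y_l$ be the squared norms of the rows of $U$ and $V$. They are at most $1$, and each family sums to $r$. The operator $H_\T$ is a sum of positive semidefinite terms of rank at most one, one for each $(i,l)\in\Omega$. The term for $(i,l)$ has trace at most $x_iy_l$. Hence $\tr H_\T\le h_1r$ and $\rank H_\T\le p$. Also $\mu_1\le1$.

Given $j$, fewer than $j/2$ observed entries lie in rows with $x_i>2h_1r/j$. The terms of the other entries have total trace at most $(2h_1r/j)h_2r$. By Weyl's inequality, $\mu_j$ is at most the $\lceil j/2\rceil$th eigenvalue of their sum, so $\mu_j\le4h_1h_2r^2/j^2$. Altogether,
\[
\bar\kappa_r\le\min\left\{1,\ \frac{2h_1}{r},\ \frac{16e^2h_1h_2}{r^2}\right\},\qquad\text{and }\bar\kappa_r=0\text{ if }r^2>2p .
\]
In each class, some $q=O(1+\rho^*)$ therefore satisfies the condition of Lemma \ref{lem:reduce}(b).

\emph{Lower bounds for the first two classes.} Let $H$ be $\Gamma(4\rho^2)^{-a}$ times the projection onto the entries of a $2\rho\times2\rho$ submatrix, taking $a=1$ for the second class. Then $\kappa_{2\rho}=\Gamma(4\rho^2)^{-a}$. Theorem \ref{thm:char}(b) applies whenever $4^{1+a}\rho^{1+2a}<\Gamma Q$.

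\emph{Lower bound for completion.} Round $h_1,h_2$ down to powers of two. Let $\rho$ be a power of two, and set $r=2\rho$ and $n_i=\max\{1,2r/h_i\}$. Then $n_2$ divides $n_1$, $n_1$ divides $r$, and $n_1/n_2\le h_2/h_1$. Work with $r\times r$ arrays of blocks of size $n_1\times n_2$, padding with unobserved rows and columns as needed.

In block $(i,l)$, observe the entry with local row $l\bmod n_1$ and local column $i\bmod n_2$. This uses $r/n_1\le h_1/2$ entries per row and $r/n_2\le h_2/2$ per column.

Let $\Pi$ be the cyclic shift of order $n_2$. Let $C_0$ consist of $n_1/n_2$ stacked copies of $I+\Pi$, scaled to have spectral norm $1$. Its largest singular value is simple, with constant singular vectors. It has at most $2\le h_1/2$ nonzero entries per row and $2n_1/n_2\le h_2/2$ per column. Put $C=I_r\otimes C_0$ and add the support of $C$ to $\Omega$. The row and column limits are respected, and $|\Omega|\le r^2+2rn_1\le12\rho^2$.

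The leading singular vectors of $C$ are given by $U=I_r\otimes\mathbf{1}_{n_1}/\sqrt{n_1}$ and $V=I_r\otimes\mathbf{1}_{n_2}/\sqrt{n_2}$. Every entry of block $(i,l)$ of $U\Delta V^\top$ equals $\Delta_{il}/\sqrt{n_1n_2}$, and every block contains an observation. Hence $H_{\T(U,V)}\succeq\mu I$ with
\[
\mu=\frac1{n_1n_2}=\min\left\{1,\ \frac{h_1}{4\rho},\ \frac{h_1h_2}{16\rho^2}\right\}.
\]
Take the data $Y=Z+TC$, where $Z=\delta UV^\top/(2\rho)$. Since $C$ is supported on $\Omega$ and $\ip{C}{Z}=\delta$, the completion objective equals \eqref{hard} up to an additive constant. By the claim in the proof of Theorem \ref{thm:char}, some $T$ forces rank above $\rho$, provided $4\rho<\mu Q$. This condition and $12\rho^2\le p$ both hold when $\rho$ is at most a sufficiently small constant multiple of $\rho^*$.
\end{proof}

\end{document}
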